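# Stability of Sequential Decoding of Regular Low-Density Parity-Check Codes above the Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*— Density evolution describes a fixed number of iterations on a very long code. When the noise exceeds its threshold, it predicts that the sum-product decoder settles near an equilibrium with a positive error rate. It does not say whether a decoder that keeps iterating stays there. We prove that it does, provided that the blocks of parity checks are updated one after another, as in turbo decoding. The codes are $K\times Q$ arrays of random permutation matrices with $3\le K<Q$. The result holds at almost every noise level above the threshold, in any family of binary-input symmetric channels that is ordered by degradation and has finite log-likelihood ratios. This includes the binary symmetric channel. With high probability, the soft outputs remain close in mean square to the equilibrium for all time, even if an adversary alters a small fraction of the messages at every step. The central step is a spectral theorem: outside the open unit disc, the averaged stability operator can only have real eigenvalues in $(-(K-1),-1]$. Such an eigenvalue makes simultaneous updating linearly unstable, but not sequential updating.**

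***Index Terms*— belief propagation, density evolution, exchange of limits, information geometry, layered decoding, low-density parity-check (LDPC) codes, stability.**

## I. Introduction

Ikeda, Tanaka, and Amari [1] described turbo decoding and the decoding of low-density parity-check (LDPC) codes [2] as a single algorithm made of $m$-projections, extending the work of Richardson [3]. They expressed the local stability of an equilibrium through Fisher information matrices, and noted that the two decoders differ mainly in their schedule, which is sequential in one case and simultaneous in the other. Their stability condition depends on the received word. They left open whether it holds for typical words, and what the decoder does in the long run.

Density evolution [4] treats typical words, but sends the code length to infinity before the number of iterations. Korada and Urbanke [5] asked whether these limits can be exchanged. Building on expansion arguments [6], they proved this below the threshold for certain decoders, and posed the regime above the threshold as an open problem. That regime is understood on the erasure channel, where decoding is monotone [7], and under worst-case contraction conditions [8]. We know of no published result that reaches the threshold on other channels.

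There are reasons for caution. Bifurcations are seen in simulations of LDPC decoders [9]. Simultaneous updating can be unstable even for a correctly specified Bayesian model, as Caltagirone, Krzakala, and Zdeborová explained for compressed sensing [10] and as observed in group testing [11]. Both studies found experimentally that sequential updating helps. Rigorous local stability results exist for some dense Gaussian models [12].

In this article we study the sequential, or layered, sum-product decoder [13], [14] on regular codes built from random permutation matrices, with column weight $K\ge3$ and row weight $Q>K$. We assume a symmetric channel with finite log-likelihood ratios, noise above the threshold, and finiteness of a certain susceptibility. We show that the last condition holds at almost every noise level of a family ordered by degradation. We then prove that, with high probability, the decoder stays forever in a small mean-square neighborhood of the equilibrium of density evolution, even under small adversarial errors. Thus the two limits can be exchanged for the soft outputs. We do not claim that every individual message converges.

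The proof treats three kinds of perturbation. Those that are local functions of the noise are controlled by a spectral theorem, which rests on a Pythagorean inequality for the Fisher metric. Those carried by few edges may be large, and need a nonlinear estimate. The remaining ones are controlled by extending the theorem of Bordenave and Collins on random lifts [15] to operators that depend on the noise.

Section II defines the codes and the algorithm. Section III studies perturbations along a path, and section IV proves the spectral theorem. Section V gives the estimates on the finite graph, whose proofs are in the appendices. Section VI proves the main result, Theorem 3, and section VII concludes.

## II. Definitions of Codes and Decoding

### A. Codes and Channels

Fix $3\le K<Q$ and put $d=(K-1)(Q-1)$. The parity-check matrix is a $K\times Q$ array of independent uniform $n\times n$ permutation matrices, and the length is $N=Qn$. Each block row is a *constituent*. The set of bits in check $r$ is $\mathcal L_r$. "With high probability" refers to the code and the noise as $n\to\infty$. Constants $C,c>0$ may change from line to line.

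Bits take the values $\pm1$. The channel is memoryless and symmetric, and the *field* $\lambda_i$ is half the log-likelihood ratio of bit $i$. We assume throughout that $\lambda_i$ is finite and is not almost surely zero. Unless stated otherwise, the all-one word is sent. Then $\lambda_i$ is *symmetric*: given $|\lambda_i|$, its sign has mean $\tanh|\lambda_i|$.

We write

$$a\boxplus b=\operatorname{artanh}(\tanh a\tanh b),\qquad [a]=\min(1,|a|),\qquad \|\boldsymbol v\|^2=\frac1N\sum_i v_i^2 .$$

### B. Sequential Decoding

Let $p_a(\boldsymbol x;\boldsymbol\zeta)$ be proportional to $\exp((\boldsymbol\lambda+\boldsymbol\zeta)\cdot\boldsymbol x)$ on the words satisfying constituent $a$. The decoder projects these distributions in turn onto the manifold $M_0$ of product distributions.

*Sequential decoding*

1) Set $\boldsymbol\xi^t=\boldsymbol 0$ for $t\le0$.
2) At step $t\ge1$, take $a\equiv t \pmod K$ and $\boldsymbol\zeta^t=\boldsymbol\xi^{t-1}+\dots+\boldsymbol\xi^{t-K+1}$.
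3) In the notation of [1], set $\boldsymbol\xi^t=\pi_{M_0}\circ p_a(\boldsymbol x;\boldsymbol\zeta^t)-\boldsymbol\zeta^t$. That is, if $r$ is the check of constituent $a$ containing $i$,
$$\xi_i^t=\mathop{\boxplus}_{j\in\mathcal L_r\setminus i}(\lambda_j+\zeta_j^t).\tag{1}$$

The output is $\boldsymbol L^t=\boldsymbol\lambda+\boldsymbol\zeta^t+\boldsymbol\xi^t$, and the soft bits are $\tanh L_i^t$. A *sweep* consists of $K$ steps.

A *$\delta$-run* is any sequence with the same initialization in which, at every step, the difference $\boldsymbol v$ of the two sides of (1) satisfies $\|[\boldsymbol v]\|\le\delta$. For example, $\delta^2N$ messages may be overwritten arbitrarily at each step.

### C. Equilibrium of Density Evolution

We attach the message (1) to the edge $e=(r,i)$ of the Tanner graph, directed from the check to the bit. It is a function $F_e$ of the messages on its $d$ *children*, the edges $(r',j)$ with $j\in\mathcal L_r\setminus i$ and $r'\ne r$. This function is 1-Lipschitz in each argument.

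The graph converges locally to the infinite $(K,Q)$-regular tree. On the tree, the part on the side of $r$ is *upstream* of $e$. The messages on $e$ are posterior fields given increasing sets of upstream observations. By martingale convergence they tend to a symmetric limit $\xi_e^*\in(-\infty,\infty]$ with $\xi_e^*=F_e(\xi^*)$. The limit is the same for simultaneous updating. Let $L^*$ be the corresponding output.

The noise is *above the threshold* when $\xi_e^*$ is not almost surely infinite, and we assume this from now on. Since the channel fields are finite, $\{\xi_e^*=\infty\}$ is a tail event. Hence $\xi_e^*$ is almost surely finite.

## III. Perturbations along a Path

### A. Susceptibility

Send a uniformly random codeword on the tree, let $Y$ be all the observations, and fix a bit $o$. Let $I_{oj}$ be the covariance of $x_o$ and $x_j$ given all observations except that of $j$. It is an entry of a posterior Fisher information matrix. Define

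$$\chi=\sum_{j\ne o}E I_{oj}^2 .$$

Such sums are familiar from derivatives of EXIT functions [16].

Consider a family of channels ordered by degradation and parameterized by $s=E\tanh^2\lambda$ over an interval. For the binary symmetric channel with error rate $\sigma$, $s=(1-2\sigma)^2$. The function $q(s)=E(E[x_o|Y]^2)$ is nondecreasing.

Let $b$ be the mean of $x_j$ given the other observations. By Bayes' rule, observing $j$ increases the conditional mean square of the estimate of $x_o$ by

$$I_{oj}^2\,E\frac{\tanh^2\lambda}{1-b^2\tanh^2\lambda}=I_{oj}^2\sum_{m\ge0}b^{2m}E\tanh^{2m+2}\lambda .$$

By Jensen's inequality, each moment on the right is nondecreasing in $s$. Upgrade the channels of a finite set $V$ of bits from $s$ to $s'$, one at a time. This gives

$$q(s')-q(s)\ge(s'-s)\sum_{j\in V}E\tilde I_{oj}^2,$$

where $\tilde I_{oj}$ is computed with the earlier channels upgraded. As $s'\downarrow s$, the upgraded values of $\tanh\lambda$ converge to the original ones, since their mean-square difference is $s'-s$. Thus $\tilde I_{oj}\to I_{oj}$ in probability, and $\chi\le q'(s)$ wherever the derivative exists. We have obtained the following.

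*Theorem 1:* In such a family, $\chi<\infty$ for almost every $s$ for which the noise is above the threshold.

We call a channel *admissible* if it satisfies the assumptions of section II and $\chi<\infty$. The channel is admissible in the rest of the paper.

### B. Contraction Coefficients

A *path* is a sequence of edges, each a child of the next. When the other messages are held at $\xi^*$, one step maps its input $y$ to

$$(y+\alpha)\boxplus g .$$

The *side values* $\alpha$ and $g$ are independent, symmetric and finite. They are independent and identically distributed along the path, and independent of everything upstream of its first edge.

Let $\kappa(P)\le1$ be the Lipschitz constant of the composite map $f_P$ of a path $P$, and write $\kappa_m$ for a path with $m$ steps. Let $W=(w_{xx'})$ be the product of the $2\times2$ check matrices $(1+xx'\tanh g)$ along $P$, with the matrices $\operatorname{diag}(e^{\alpha x})$ between them. Differentiating the associated Möbius map gives Birkhoff's formula [17],

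$$\kappa(P)=\frac{|\det W|}{(\sqrt{w_{++}w_{--}}+\sqrt{w_{+-}w_{-+}})^2}.$$

The range of $f_P$ has length $2\operatorname{artanh}\kappa(P)$. Therefore

$$[f_P(y)-f_P(y')]\le3\kappa(P)[y-y'].\tag{2}$$

Put $\tilde\kappa=|\det W|/(\sum w_{xx'})^2$. The posterior of the two end bits of the path is proportional to $W$ multiplied by two diagonal matrices independent of $W$. With a fixed positive probability these matrices have bounded fields, and then $|I_{oj}|\ge c\tilde\kappa$. Hence $\sum_md^mE\tilde\kappa_m^2<\infty$.

Call a step moderate if $|g|\le g_0$, where $g_0$ is so large that $p=\Pr(|g|>g_0)<1/(2d)$. A path whose first and last steps are moderate has comparable entries $w_{xx'}$, so $\kappa\le C\tilde\kappa$ for it. Restricting a path to the part from its first to its last moderate step gives

$$E\kappa_m^2\le mp^{m-1}+C\sum_{i+j\le m-2}p^{i+j}E\tilde\kappa_{m-i-j}^2 .$$

Thus $d^mE\kappa_m^2\to0$.

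Let $k(P)\le1$ be the supremum of $\kappa(P)$ when every side value may move by at most $d\tau$. Fix $m$ with $d^mE\kappa_m^2<1$. By dominated convergence, $d^mEk_m^\beta<1$ for some $\tau\in(0,1)$ and $\beta\in(1,2)$, which we now fix. Since $k$ is submultiplicative along a path, we obtain the following.

*Proposition 1:* There is $\gamma<1$ such that $d^mE\kappa_m^2\le d^mEk_m^\beta\le C\gamma^m$ for all $m$.

## IV. Spectrum of the Averaged Stability Operator

### A. Reduction to Odd Eigenfunctions

For a descendant $v$ of $e$, let $J_{ve}$ be the derivative at $\xi_v^*$ of the path map from $v$ to $e$. For one step, with $h=\xi_v^*+\alpha$, it is

$$J=\frac{\tanh g\,(1-\tanh^2h)}{1-\tanh^2g\tanh^2h}.\tag{3}$$

This equals $\operatorname{Cov}(x_i,x_j|Y)/\operatorname{Var}(x_i|Y)$, an off-diagonal entry of the matrix $I_0^{-1}I_r$ in the stability condition of [1].

Let $\nu$ be the law of $\xi^*$. For a child $v$ of $e$, define on $L^2(\nu)$

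$$(\mathcal T\phi)(\xi_e^*)=d\,E[J_{ve}\phi(\xi_v^*)\mid\xi_e^*].$$

Then $\mathcal T^m\phi=E[\sum_vJ_{ve}\phi(\xi_v^*)|\xi_e^*]$, where $v$ runs over the descendants at depth $m$.

The subtrees of these descendants are independent, and the coefficients $J_{ve}$ depend on them only through their messages. So if each $u_v$ is a function of the fields upstream of $v$ with $E[u_v|\xi_v^*]=0$, then

$$E\Big(\sum_vJ_{ve}u_v\Big)^2\le C\gamma^m\max_vEu_v^2.\tag{4}$$

For $u_v=\phi(\xi_v^*)$, the diagonal terms obey the same bound. The other terms form the quadratic form of an integral operator with bounded kernel, which is compact. The essential spectral radius of $\mathcal T$ is therefore less than one. Its spectrum in $|z|\ge1$ consists of finitely many eigenvalues, and the corresponding spectral projection has finite rank.

Suppose that $\mathcal T\phi=z\phi$, with $|z|\ge1$ and $\phi\ne0$. Bounded functions are dense, so the projection maps them onto its whole range. Hence there is a bounded $\phi_0$ with

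$$\mathcal T^m\phi_0=z^m\phi+o(1)\quad\text{in }L^2(\nu).\tag{5}$$

*1) The modulus of $z$ is less than $K-1$:* The absolute values of the two partial derivatives of $a\boxplus b$ sum to $\tanh(|a|+|b|)$. By splitting the inputs of a check into two groups, the sum of $|J|$ over its $Q-1$ inputs is at most $t=\tanh(|h_1|+|h_2|)$, for any two inputs $h_1,h_2$.

Keep one child at each bit, which leaves $(Q-1)^m$ paths. The sum of $|J_{ve}|$ over them is at most $\max_P\prod t$. Since $Q\ge4$, we may form each $t$ from two inputs off the path $P$, and the factors are then independent. For large $p$,

$$E\Big(\max_P\prod t\Big)^p\le((Q-1)Et^p)^m\to0 .$$

Thus $\|\mathcal T^m\phi_0\|=o((K-1)^m)$, and (5) gives $|z|<K-1$.

*2) The function $\phi$ is odd:* Write $\mathcal T=d\,\mathcal C\mathcal V$, where

$$\mathcal V\phi=E[\phi(\xi^*)|\xi^*+\alpha],\qquad\mathcal C\psi=E[J\psi(h)|h\boxplus g].$$

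Negating both $\xi^*$ and $\alpha$ multiplies their joint law by a function of their sum. Hence $\mathcal V$ preserves parity.

For $\mathcal C$, put $a=|\tanh h|$ and $b=|\tanh g|$, and let $\epsilon$ be the sign of the output. The law of $(a,b)$ given the output does not depend on $\epsilon$. If $\psi$ is odd, then $J\psi(h)=\epsilon|J|\psi(|h|)$, so $\mathcal C\psi$ is odd. Also

$$E[\operatorname{sgn}g\mid a,b,\epsilon]=\frac{b+\epsilon a}{1+\epsilon ab},$$

whose average over $\epsilon=\pm1$ is $|J|$. Consequently $(\mathcal C\psi)_{\rm even}=E[J^2\psi_{\rm even}(h)|h\boxplus g]$. This formula also holds at output zero.

Iterating gives $E|(\mathcal T^m\phi_0)_{\rm even}|\le C\gamma^m\|\phi_0\|_\infty$. By symmetry, the seminorm $E[\operatorname{sech}^2\xi^*\,|\phi_{\rm even}(\xi^*)|]$ is at most $2E|\phi|$, so it is continuous on $L^2(\nu)$. Now (5) gives $\phi_{\rm even}=0$.

### B. Reality of the Eigenvalues

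For an odd function $\psi$ of a symmetric variable $h$, put $n_j(\psi)=E[\psi(h)\operatorname{sech}^2h\tanh^jh]$. If $\xi$ and $h$ are independent and symmetric, averaging over their signs and expanding a geometric series gives

$$-E[\phi(\xi)\overline{\psi(h)}\operatorname{sech}^2(\xi+h)]=\sum_{j\text{ odd}}n_j(\phi)\overline{n_j(\psi)}.\tag{6}$$

Take $\psi=\mathcal V\phi\ne0$. The left side becomes

$$-E[\phi(\xi_1)\overline{\phi(\xi_2)}\operatorname{sech}^2(\lambda+\xi_1+\dots+\xi_K)],$$

which is real because the $\xi_a$ are exchangeable.

By (3), $n_j(\mathcal C\psi)=n_j(\psi)E\tanh^{j+1}g$. Hence $z$ times the right side of (6) is

$$d\sum_{j\text{ odd}}|n_j(\psi)|^2E\tanh^{j+1}g .$$

This is positive, since $g$ is not almost surely zero and a finite measure on $[-1,1]$ is determined by its moments. Thus $z$ is real.

### C. A Pythagorean Inequality

We now exclude $z\ge1$. The argument is suggested by the relation between stability and the Hessian of the Bethe free energy [18], and by the monotonicity behind Bowen's entropy for free groups [19].

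Suppose that $z\ge1$, and take $\phi$ real. Let $(Bu)_e=\sum_vJ_{ve}u_v$, summed over the children, and put $f=B\phi(\xi^*)-z\phi(\xi^*)$. Then $E[f_e|\xi_e^*]=0$. By (4), the series

$$u=\phi(\xi^*)+\sum_{m\ge0}z^{-m-1}B^mf$$

converges in $L^2$. It satisfies $Bu=zu$ and $E[u_e|\xi_e^*]=\phi(\xi_e^*)$.

Now send a uniformly random codeword, and compute $u$ from $Y$. Since $\phi$ is odd, $u_{ri}$ is $x_i$ times its value for the all-one word. With $\eta_i=E[x_i|Y]$, define on each edge $(r,i)$

$$G=u_{ri}(x_i-\eta_i),\qquad H=\sum_{r'\ne r}u_{r'i}(x_i-\eta_i).$$

Both have mean zero given $x_i$, because they have mean zero and their laws do not depend on $x_i$.

The variables $s_i=H+G$ and $s_r=\sum_{j\in\mathcal L_r}H_{rj}$ are tangent vectors to the posteriors of bit $i$ and of check $r$. Their $L^2$ norms are averaged Fisher norms. By the covariance form of (3), $E[s_r|x_i,Y]=H+zG$. Since all edges are alike,

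$$\|s_r\|^2=Q\langle H,H+zG\rangle,\qquad\|s_i\|^2=K\langle G,H+G\rangle.\tag{7}$$

On the edge $(r,i)$, let $\mathcal A_{-1}=\sigma(x_i)$. For $m\ge0$, let $\mathcal A_m$ be generated by $x_i$ and the observations within distance $m$ of $i$ if $m$ is even, or of $r$ if $m$ is odd. This is a filtration that increases to $\sigma(x_i,Y)$. Let $\Delta_m$ be the difference of the conditional expectations given $\mathcal A_m$ and $\mathcal A_{m-1}$. Write $H=H_0+H_1$ and $G=G_0+G_1$ for the sums of the even and the odd differences.

For even $m$, the new observations in $\mathcal A_m$ lie in the branch of $i$ at $r$. Given $x_i$, that branch is independent of the rest of the tree. So a difference of even index $m$ has mean zero even given all bits of $r$, the observations within distance $m-1$ of $r$, and all observations in the other branches. It is therefore orthogonal to all differences of index at most $m$ on the other edges of $r$. In the same way, a difference of odd index $m$ is orthogonal to all differences of index at most $m$ on the other edges of $i$.

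Bessel's inequality and (7) now give

$$\langle H,H+zG\rangle-\|H_0+zG_0\|^2\ge0,\qquad\langle G,H+G\rangle-\|H_1+G_1\|^2\ge0.\tag{8}$$

The first expression plus $z$ times the second equals

$$(1-z)(\|H_1\|^2+z\|G_0\|^2)\le0 .$$

Hence both inequalities in (8) are equalities. This means that $s_r$ is the sum of its even differences over the edges of $r$, and $s_i$ is the sum of its odd differences over the edges of $i$. Moreover, either $z=1$ or $H_1=G_0=0$. In both cases $\Delta_ms_r$ is a positive multiple of $\Delta_ms_i$.

Suppose that some $\Delta_ms_i$ is nonzero, and take the least such $m$, which is the same on all edges. If $m$ is even, then $s_i$ is a sum of odd differences of index greater than $m$. They are all orthogonal to $\Delta_ms_i$, so $\|\Delta_ms_i\|^2=\langle\Delta_ms_i,s_i\rangle=0$. If $m$ is odd, the same contradiction follows from $s_r$.

Thus $s_i=0$, so $\sum_ru_{ri}=0$. For the all-one word these $K$ terms are independent and identically distributed, so each is zero. This contradicts $\phi\ne0$. The results of this section combine as follows.

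*Theorem 2:* For $3\le K<Q$ and an admissible channel, the spectrum of $\mathcal T$ is contained in

$$\{|z|<1\}\cup(-(K-1),-1].$$

### D. Sequential and Simultaneous Updating

Simultaneous updating multiplies an eigenfunction by $z$ at every iteration, so it is linearly unstable if some $z<-1$. Sequential updating instead gives the recursion

$$y^t=\mu(y^{t-1}+\dots+y^{t-K+1}),\qquad\mu=\frac z{K-1}.\tag{9}$$

If $|\mu|<1/(K-1)$, its characteristic roots are clearly inside the unit circle. If $-1<\mu<0$, multiplying the characteristic equation by $w-1$ gives

$$w^K=(1-|\mu|)w^{K-1}+|\mu| .$$

For $|w|\ge1$, the triangle inequality forces $w=1$, which is not a characteristic root. So (9) is stable for every $z$ allowed by Theorem 2.

*Proposition 2:* Let $(u^t)_{t\le0}$ solve the linearization of (1) at $\xi^*$ on the tree. Suppose that $u_e^t$ is a function of the fields upstream of $e$, that this function depends only on $t$ and the column block of $e$, and that $\sup E(u_e^t)^2<\infty$. Then $u=0$.

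*Proof:* For column block $p$, put $\phi_p^t=E[u_e^t|\xi_e^*]$. Then

$$\phi_p^t=\frac1d\mathcal T\sum_{p'\ne p}\sum_{m=1}^{K-1}\phi_{p'}^{t-m}.$$

Summation over $p'\ne p$ has eigenvalues $Q-1$ and $-1$. These give (9) with $\mu=z/(K-1)$ or $\mu=-z/d$, where $z$ ranges over the spectrum of $\mathcal T$. In the second case $|\mu|<1/(Q-1)<1/(K-1)$. The companion operator of the recursion thus has spectral radius less than one, and a solution bounded in the whole past vanishes. Now (4), with $m\to\infty$, gives $u=0$. ∎

## V. Perturbations on the Finite Graph

### A. Perturbations Carried by Few Edges

A *reference* is an assignment $\bar\xi$ of real numbers to the edges. Its residual is $b_e=\bar\xi_e-F_e(\bar\xi)$, so it is a fixed point of the *centered recursion* $F_e+b_e$. We compute the side values and $k(P)$ from $\bar\xi$. On the tree the reference is $\xi^*$, and $b=0$.

Appendix II provides a constant $A=A(K,Q)$, and Appendix I then provides a constant $\vartheta<1$.

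*Definition 1:* An edge $e$ is *$T$-good* if no cycle of length at most $100T$ passes within distance $100T$ of it, and the following holds for $v=e$ and for each descendant $v$ of depth at most $T$. Consider the paths with at most $T$ steps that end at $v$, or that start at $v$ and contain $e$ at most as their last edge.

1) $|b_v|<\tau$, and the sum of $k(P)^\beta$ over these paths is less than $T^9$.
2) On each such path with at least $T/200$ steps, more than half of the single steps have $k<\vartheta$.

These conditions are open in the fields and the reference.

*Proposition 3:* For large $T$, there is an event $U_T(e)$ on the tree, determined by the fields upstream of $e$, which has probability at least $1-e^{-3AT}$ and on which $e$ is almost surely $T$-good.

*Proposition 4:* Let $T$ be large, let $S$ be a set of $T$-good edges, and let $D_v\ge0$. For each $e\in S$ separately, perturb the reference on its descendants at depth $T$ by amounts $\delta_v$ with $[\delta_v]\le D_v$. Let $\delta_e$ be the resulting change at $e$ under the centered recursion. On the tree,

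$$\sum_{e\in S}[\delta_e]^2\le T^{-8}\sum_vD_v^2.\tag{10}$$

On the graph of the code, (10) holds with high probability for all references and all such $S$ with $|S|\le e^{-AT}N$.

The proofs are in Appendices I and II.

### B. Perturbations Spread over the Graph

By relabeling, we may take the permutations on a spanning tree of the $K\times Q$ base graph to be identities. The other $d$ permutations define an action of the free group $\Gamma$ of rank $d$ on $n$ *sites*. Each site carries $Q$ bits and $K$ checks. Replacing the set of sites by $\Gamma$ gives the infinite tree.

Let $\omega_y$ be a finite quantization of the fields at site $y$, and let $\omega^y=(\omega_{yg})_{g\in\Gamma}$. A *local function* depends on finitely many coordinates of $\omega^y$. A *local operator* acts on vector-valued functions of the sites by

$$(Mv)(y)=\sum_gM_g(\omega^y)v(yg),$$

where the sum is finite and the $M_g$ are matrix-valued local functions. Its *tree norm* is the supremum over $\omega$ of its norm on $\ell^2(\Gamma)$. Inner products over the $n$ sites are normalized by $1/n$.

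*Proposition 5:* Let $M$ be a local operator with tree norm at most $\theta>0$. There are finitely many vector-valued local functions $f_j$ and a constant $C$ with the following property. With high probability there is a set $Z$ of $(1-o(1))n$ sites such that, for all $v$,

$$\|1_ZM1_Zv\|^2\le64\theta^2\|v\|^2+C\sum_j\langle1_Zf_j,v\rangle^2.\tag{11}$$

The vector $v$ may depend on the code and the noise in any way. The proof is in Appendix III.

## VI. Stability for an Unlimited Number of Iterations

Let $\bar\xi$ be the messages of the exact decoder after $R$ sweeps. We claim that for each $\varepsilon>0$ and each large $R$ there is $\delta>0$ such that, with high probability, every $\delta$-run satisfies

$$\|[\boldsymbol\xi^t-\bar{\boldsymbol\xi}]\|\le\varepsilon\quad\text{for all }t>K(R-1).\tag{12}$$

Here $\bar{\boldsymbol\xi}$ is restricted to the constituent updated at step $t$. We suppose that the claim fails for some $\varepsilon$, and hence for all smaller ones, and derive a contradiction.

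### A. Rescaling an Escaping Run

Take a sequence $\varepsilon\to0$. For each term, choose first $R$ very large among the values for which the claim fails, then $\delta$ very small, and then $n$ very large. The failure has probability bounded below along a subsequence of $n$. So we can select a code and a noise with a run violating (12), on which any finite list of events of high probability also holds.

In particular, we arrange that the local statistics of $(\lambda,\bar\xi)$ converge to those of $(\lambda,\xi^*)$. We also require (11), and convergence of the statistics of the quantized fields, for the finitely many operators chosen in section VI-B. Their choice depends only on the tree.

Replace the run up to step $KR$ by the reference, and extend it in this way to the infinite past. It then satisfies the centered recursion up to errors that can be made smaller than any prescribed function of $\varepsilon$. Relabel the first violation of (12) as time 0, and pass to a subsequence on which the same constituent is updated at that time. Put $D^t=[\boldsymbol\xi^t-\bar{\boldsymbol\xi}]$. By the Lipschitz property,

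$$\|D^0\|>\varepsilon,\qquad\sup_{t\le0}\|D^t\|\le C\varepsilon .$$

We show that $D^t$ cannot concentrate on few edges. Put $T_j=2^j$ and

$$m_j=\sup\{\|1_SD^t\|^2:\ t\le0,\ |S|\le e^{-AT_j}N\}.$$

Let $J$ be the least index with $e^{-AT_J}\le\varepsilon^3$, so that $m_J\le\varepsilon^3$. By Proposition 3 and the openness of goodness, we can arrange that at most $e^{-AT_{j+1}}N$ edges fail to be $T_j$-good, for all $j$ between a fixed constant and $J$.

Unroll a message at time $t$ to depth $T_j$. Its inputs belong to the preceding $KT_j$ steps. Apply (10) to the good edges of $S$, taking for $D_v$ the maximum over those steps. The other edges contribute at most $m_{j+1}$. With the errors chosen small enough,

$$m_j\le m_{j+1}+CT_j^{-7}\varepsilon^2+\varepsilon^3/J .$$

Summing gives $m_j\le CT_j^{-7}\varepsilon^2+2\varepsilon^3$.

Hence the squares of the entries of $\varepsilon^{-1}\operatorname{sgn}(\boldsymbol\xi^t-\bar{\boldsymbol\xi})D^t$ are uniformly integrable. Along a subsequence, their local statistics converge, jointly with the fields, to a $\Gamma$-invariant process $(\lambda,(u^t)_{t\le0})$ on the tree. For such a process let $\|u^t\|^2$ be the average of $E(u_e^t)^2$ over the column blocks, and let $\|u\|_*=\sup_{t\le0}\|u^t\|$. Then

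$$\|u^0\|\ge1,\qquad\|u\|_*<\infty.\tag{13}$$

Near a uniformly chosen edge, the deviations are $O(\varepsilon)$ in probability and the errors are $o(\varepsilon)$. So $u$ solves the linearization of (1) at $\xi^*$. Writing $B_T$ for this recursion unrolled to depth $T$, we have $u=B_Tu$ for every $T$.

### B. Two Linear Estimates

Let $w$ be a square-integrable equivariant function of $(\lambda,u)$, and let $S$ be an equivariant set of edges determined by $(\lambda,u)$. We can approximate $w$ by bounded continuous functions of finitely many coordinates, and $S$ by continuity sets depending on finitely many coordinates. These can be evaluated on the finite graphs. Thus (11) and the linearization of (10) pass to the limit.

If $S$ has density less than $e^{-AT}$, we obtain at every time

$$\|1_S1_{\rm good}B_Tw\|\le T^{-4}\sqrt{KT}\,\|w\|_*\le T^{-3}\|w\|_*.\tag{14}$$

Next, regard $w^{t-1},\dots,w^{t-KT}$ as one vector at each site. By Proposition 4, the operator $1_{\rm good}B_T$ has norm at most $T^{-4}$ on the tree. By Appendix III-A, there is a local operator with tree norm at most $3T^{-4}$ whose coefficients are arbitrarily close to those of $1_{\rm good}B_T$, outside a set $S$ of arbitrarily small density.

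Use (11) for this operator, and (14) on $S$. For large $T$ we find a radius $\ell=\ell(T)$ such that

$$\|1_{\rm good}B_Tw\|\le26T^{-4}\sqrt{KT}\,\|w\|_*\le T^{-3}\|w\|_*,\tag{15}$$

whenever each $w_e^t$ has mean zero given the fields within distance $\ell$ of $e$. We need this for a single large $T=T_{j_0}$ and the $K$ residues of $t$.

### C. The Limit Is a Function of the Upstream Noise

Let $\mathcal G_e$ be generated by the fields that are upstream of $e$ or within distance $\ell$ of it. Put

$$w_e^t=u_e^t-E[u_e^t|\mathcal G_e].$$

If $v$ is a descendant of $e$, then $\mathcal G_v\subset\mathcal G_e$, and $J_{ve}$ is $\mathcal G_e$-measurable.

Let $S_j$ be the set of edges $e$ for which $j$ is the least index at least $j_0$ such that $U_{T_j}(e)$ occurs. Almost surely these sets partition the edges, and membership is $\mathcal G_e$-measurable. From $u=B_{T_j}u$ we get

$$w=(1-E[\,\cdot\,|\mathcal G_e])\sum_{j\ge j_0}1_{S_j}B_{T_j}w .$$

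For $j>j_0$, the density of $S_j$ is at most $e^{-3AT_{j-1}}<e^{-AT_j}$. By (14) and (15),

$$\|w\|_*\le\sum_{j\ge j_0}T_j^{-3}\|w\|_*\le\tfrac12\|w\|_* .$$

So $w=0$, and $u_e^t$ is $\mathcal G_e$-measurable. The identity $u=B_Tu$ with $T>\ell$ then shows that $u_e^t$ depends only on the fields upstream of $e$.

Proposition 2 gives $u=0$, which contradicts (13). This proves (12). Adding the $K$ messages at each bit, we obtain the main result.

*Theorem 3:* Let $3\le K<Q$, let the code be a $K\times Q$ array of independent uniform permutation matrices, and let the channel be admissible. For every $\varepsilon>0$ and every sufficiently large $R$, there is $\delta>0$ such that, with high probability, every $\delta$-run of the sequential decoder satisfies

$$\sup_{t\ge KR}\|[\boldsymbol L^t-\bar{\boldsymbol L}]\|\le\varepsilon,$$

where $\bar{\boldsymbol L}$ is the output of the exact decoder after $R$ sweeps.

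By Theorem 1, this applies at almost every noise level above the threshold. The empirical law of $\bar{\boldsymbol L}$ is given by density evolution, and approaches the law of $L^*$ as $R\to\infty$. This gives the exchange of limits.

*Corollary 1:* Under the assumptions of Theorem 3, the exact decoder satisfies, for every bounded Lipschitz function $f$ and every sequence $t_n\to\infty$,

$$\sup_{t\ge t_n}\Big|\frac1N\sum_if(L_i^t)-Ef(L^*)\Big|\to0\quad\text{in probability}.$$

With high probability, its bit error rate at all times $t\ge t_n$ lies between $\Pr(L^*<0)-o(1)$ and $\Pr(L^*\le0)+o(1)$.

The second statement follows by approximating indicator functions. The two bounds agree when $L^*$ has no atom at zero. In every case $\Pr(L^*<0)>0$, because $L^*$ is symmetric, finite, and not almost surely zero.

## VII. Discussion and Conclusion

We have shown that, for these regular codes and admissible channels, the equilibrium of density evolution traps the sequential decoder permanently. No number of iterations makes it decode. Neither does a sufficiently small correction to the messages at each step, even one computed with knowledge of the transmitted word.

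Theorem 2 explains the role of the schedule. Monotonicity in the noise level controls the even perturbations. The Fisher metric makes the remaining eigenvalues real, and the inequality (8) rules out $z\ge1$. The only instability left is an overshoot with a factor less than $K-1$, which sequential updating always absorbs.

Several questions remain. We have not identified the exceptional set of noise levels, and the proof gives no rate in $n$ or explicit value of $\delta$. It allows fluctuations whose mean square vanishes with $n$, so it does not give convergence to an exact fixed point on the finite graph. Irregular codes, convolutional constituents, and noise below the threshold are not treated.

## Appendix I: Proof of Proposition 3

Let $X(v)$ be the sum of $k(P)^\beta$ over all paths that end at $v$, or over all paths that start at $v$. We bound its moments as in the tree-graph inequalities of Aizenman and Newman [20].

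Given $p$ such paths, cut their union at the endpoints and at the edges where it branches. This leaves at most $2p$ segments, in one of at most $(Cp)^{3p}$ arrangements. Delete from each segment the step nearest to $v$. The side values of the remaining steps come from disjoint branches of the tree, so they are independent.

Since $k\le1$ is submultiplicative, the product of the $p$ weights is at most the product of the weights of the shortened segments. Summing over one segment gives a factor at most $d\sum_md^mEk_m^\beta$, which is finite by Proposition 1. Thus $EX(v)^p\le(Cp)^{3p}$. Taking $p=T$ gives

$$\Pr(X(v)\ge T^4)\le(C/T)^T .$$

A single step has $k=\tanh(|g|+d\tau)<1$. So $p_0=\Pr(k_1\ge\vartheta)$ is arbitrarily small for $\vartheta$ near one. On a path with $m$ steps, at least a third of them have $k\ge\vartheta$ with probability at most $2^mp_0^{m/3}$.

Let $V_T$ be the event that, within distance $6T$ of $e$, both sums $X(v)$ are always less than $T^4$, and no path with between $T/200$ and $T$ steps has the property just described. There are at most $C^T$ edges and paths to consider. So we can choose $\vartheta$ such that $\Pr(V_T^c)\le e^{-3AT}/2$ for large $T$.

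Let $U_T(e)$ be the event that $V_T$ has conditional probability at least $1/2$ given the upstream fields. Markov's inequality gives the required probability bound.

On $U_T(e)$, we can make $V_T$ occur by changing only fields that are not upstream of $e$. A path in Definition 1 does not pass beyond $e$, so this change affects at most one of its steps, namely the one whose side branch contains $e$. Deleting that step shows that the sum in condition 1 is at most $2T^4+dT^8<T^9$. Condition 2 also survives the change of one step. ∎

## Appendix II: Proof of Proposition 4

### A. One Output

Consider the depth-$T$ tree of descendants of a good edge. The *level* of an edge $v$ in it is its height above the perturbed edges. Its *mass* $\mu_v$ is the sum of $[\delta]^2$ over the perturbed edges below it, counting $v$ itself at level zero. Put

$$X=T^9,\qquad j=\lceil\sqrt T\rceil,\qquad l=\lceil T/200\rceil,\qquad\mu^{(i)}=j^i\tau^2/X .$$

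First, $\mu_v<\mu^{(0)}$ implies $\delta_v^2\le X\mu_v<\tau^2$. To see this by induction on the level, switch on the perturbations one at a time. All side messages remain within $\tau$ of the reference, and the residuals can be absorbed in the values $\alpha$. Each switch therefore changes the output by at most $k(P)$ times its size. The Cauchy–Schwarz inequality and condition 1 complete the induction. In all cases, then,

$$[\delta_v]^2\le X\tau^{-2}\mu_v.\tag{16}$$

We next show, for $1\le i\le60$, that at levels at least $il$,

$$\mu_v<\mu^{(i)}\quad\text{implies}\quad[\delta_v]^2\le e^{-cT}\mu_v<\tau^2.\tag{17}$$

Switch on the subtrees at level $(i-1)l$ one at a time. On a path from that level to $v$, a side message that deviates by $\tau$ or more needs mass at least $\mu^{(i-1)}$, by induction on $i$. The side subtrees are disjoint, so fewer than $j$ steps have such a message.

Let $k'(P)$ be the largest product of the weights $k$ of the pieces left after deleting at most $j$ steps from $P$. Condition 1 gives $\sum_Pk'(P)^\beta\le(j+1)(dX)^{j+1}=e^{o(T)}$. Condition 2 gives $k'(P)\le\vartheta^{l/2-j}$. Since $\beta<2$, we get $\sum_Pk'(P)^2\le e^{-cT}$. Now (2), (16), and the Cauchy–Schwarz inequality prove (17), with a smaller $c$.

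As $\mu^{(60)}\ge\tau^2T^{21}$, it follows that at levels at least $T/2$,

$$[\delta_v]^2\le T^{-20}\mu_v.\tag{18}$$

### B. Many Outputs in a Forest

Suppose that the depth-$T$ trees of all $e\in S$ lie in a forest. Root its components, and call an edge *ascending* if it points toward the root. We split paths where they stop ascending, as in the proof of Haagerup's inequality [21].

All children of an ascending edge are ascending. Any other edge has at most one child that is not. So the nonascending edges in the tree of $e$ form a single path, possibly empty. The maximal ascending edges, together with the end of this path if it reaches depth $T$, form a cut with at most $dT+1$ edges.

Switch on the edges $v$ of this cut in order of decreasing depth. When $v$ is switched on, the side messages on the path $P_v$ from the successor of $v$ to $e$ are still unperturbed. By (2),

$$[\delta_e]^2\le9(dT+1)\sum_vk(P_v)^2[\delta_v]^2,$$

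where $k(P_v)=1$ if $v=e$.

Fix $v$ and its depth $s$, and sum over $e\in S$. Goodness of any one of these edges $e$ bounds the sum of $k(P_v)^2$ by $dT^9$, and by $e^{-cT}$ if $s>T/2$. Apply (18) when $s\le T/2$, and (16) otherwise.

An edge lies below at most one ascending edge at a given distance. So for each $s$ the masses, bounded through $D$, sum to at most $\sum D_v^2$. The total is at most $CT^{-9}\sum D_v^2$, which proves (10) with a factor $1/2$ to spare.

### C. Small Sets Lie in Two Forests

Put $\theta=1/(100T)$ and $m=\lfloor(1+\theta)p\rfloor+1$. The expected number of subgraphs with $p\le n/5$ vertices and $m$ edges is at most

$$\binom{(K+Q)n}{p}\binom{p^2}{m}\Big(\frac2n\Big)^m\le C^p\Big(\frac pn\Big)^{\max(1,\theta p)}.$$

So with high probability, every subgraph with $p\le e^{-C'T}n$ vertices has at most $(1+\theta)p$ edges, where $C'=C'(K,Q)$. Choose $A$ so that the union of the depth-$T$ trees of any $e^{-AT}N$ edges is this small. For good edges, this union also has no cycle of length at most $100T$.

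Each nonempty subgraph of the union has a vertex of degree at most one, or a chain of $30T$ edges whose inner vertices have degree two. Indeed, consider a component of minimum degree two with $p$ vertices and $p+x$ edges. It is either a long cycle or a union of at most $3x\le3\theta p$ such chains. This reduction is standard for sparse graphs [22].

By induction, there are edge sets $Z_1,Z_2$, each meeting every cycle, at distance more than $8T$ from each other. Removing a vertex of degree at most one changes nothing. For a chain, remove its interior and apply the induction hypothesis. Then add its edge number $10T$ to $Z_1$, and its edge number $20T$ to $Z_2$.

Each depth-$T$ tree has diameter at most $4T+2$, so it misses $Z_1$ or $Z_2$. Applying part B to the two resulting forests proves (10). ∎

## Appendix III: Operators Depending on the Noise

### A. Local Approximation

Consider an equivariant operator on $\Gamma$ of range $r$, with bounded measurable coefficients and norm almost surely at most $\theta$. Approximate its coefficients in probability by local functions. Then delete the row of site $y$ unless the submatrix formed by the rows within distance $8r$ of $y$ has norm at most $2\theta$. This is a local rule, and the probability of deletion tends to zero as the approximation improves.

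Divide the Cayley tree into bands of $2r$ consecutive depths. Within a band, group the sites by their ancestor $2r$ levels above the band, taking the first band as one group. Each group has diameter at most $8r$, so its surviving rows have norm at most $2\theta$. Each column meets at most two groups. The tree norm is therefore at most $2\sqrt2\,\theta\le3\theta$.

### B. An Estimate with Independent Noise on the Tree

We turn to Proposition 5. Let $\mathcal H$ be the space of square-integrable vector-valued functions of independent labels $(\tilde\omega_g)_{g\in\Gamma}$. It has the Hoeffding decomposition $\mathcal H=\bigoplus_S\mathcal H_S$ over finite sets $S\subset\Gamma$ [23]. The functions in $\mathcal H_S$ depend only on the labels in $S$, and have mean zero in each of them. The shift $U_g$ maps $\mathcal H_S$ to $\mathcal H_{gS}$.

For a unitary representation $\pi$ of $\Gamma$, put $M_\pi=\sum_gM_gU_g\otimes\pi(g)$. For the regular representation $\pi_0$, this is the direct integral of the operators on $\ell^2(\Gamma)$, so its norm is at most $\theta$. By Fell's absorption principle, $\pi\otimes\pi_0$ is a multiple of $\pi_0$. Hence $\|M_{\pi\otimes\pi_0}\|\le\theta$ for every $\pi$.

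The next construction is in the spirit of Akemann and Ostrand [24]. For large numbers $a$ and $b$, associate with $S$ the unit vector in $\mathbb R\oplus\ell^2(\Gamma)$ with nonnegative coordinates whose squares are proportional to

$$b,\qquad e^{|g|/a}\quad(g\in S).$$

Call its first coordinate $\varphi(S)$. Tensoring $\mathcal H_S$ with this vector defines an isometry $V$.

The operator $M_\pi$ is a finite sum of terms, each of which shifts $S$ by a fixed $g$ and replaces one fixed pattern of $S$ near the identity by another. Each such map of sets is injective. Apart from the shift, it changes the unit vector by $O(a^{-1}+b^{-1/2})$, uniformly in $S$. For large $a$ and $b$, therefore,

$$\|VM_\pi-(M_\pi\oplus M_{\pi\otimes\pi_0})V\|\le\theta .$$

It follows that $\|M_\pi\Psi\|\le\|M_\pi\varphi\Psi\|+2\theta\|\Psi\|$.

Since $\varphi(S)\to0$ as $\max_{g\in S}|g|\to\infty$, we may set $\varphi$ to zero unless $S$ lies in a fixed ball, at a further cost of $\theta\|\Psi\|$. The labels take finitely many values, so $\varphi$ now has finite rank. Let $\{f_j\}$ be an orthonormal basis of its range.

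Bordenave and Collins [15] proved the following. For a fixed polynomial with matrix coefficients in independent uniform permutation matrices and their inverses, the norm on the orthogonal complement of the constants converges in probability to the norm in $\pi_0$.

Apply this to $M_\pi\varphi$, with $\pi$ the action on the $n$ sites. With high probability its norm on that complement is at most $2\theta$. Thus, for all $\Psi:\{1,\dots,n\}\to\mathcal H$,

$$\|M_\pi\Psi\|^2\le50\theta^2\|\Psi\|^2+C\sum_j\Big|\frac1n\sum_y\langle f_j,\Psi(y)\rangle\Big|^2.\tag{19}$$

This remains true after tensoring with any Hilbert space.

### C. Transfer to the Noise on the Graph

Let $\rho=\lfloor c\ln n\rfloor$, with $c$ so small that the ball of radius $\rho$ in $\Gamma$ has at most $n^{1/10}$ elements. Let $Z$ be the set of sites $y$ for which $g\mapsto yg$ is injective on this ball. With high probability $|Z|=(1-o(1))n$. Fix a graph with this property and with (19).

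A function of the labels $(\omega_1,\dots,\omega_n)$ has *degree* at most $D$ if its Hoeffding components involve at most $D$ labels. Take $D=(\ln n)^{3/2}$.

For $y\in Z$, we define an isometry $I_y$ from functions of $\omega$ to functions of $(\tilde\omega,\omega)$. It is a tensor product over the sites $y'$. On each factor it fixes the constants, and maps a function $f$ of mean zero as follows:

$$f(\omega_{y'})\mapsto\cos\psi\;f(\tilde\omega_g)+\sin\psi\;f(\omega_{y'}),\qquad y'=yg,\quad|g|\le\rho .$$

The angle $\psi$ is 0 for $|g|\le\rho/3$, is $\pi/2$ for $|g|\ge2\rho/3$, and is linear in between. Sites outside the ball are unchanged.

This isometry carries multiplication by a fixed local function of $\omega^y$ to multiplication by the same function of $\tilde\omega$. If $g$ is fixed and $y,yg\in Z$, then $U_gI_{yg}$ and $I_y$ differ only in their angles, each by $O(1/\rho)$. On a component involving at most $D$ labels, the normalized inner product of the two images is a product of at most $D$ cosines. Different components remain orthogonal. Hence, on functions of degree at most $D$,

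$$\|U_gI_{yg}-I_y\|^2=O(D/\rho^2)=o(1).$$

Let $v$ be supported on $Z$ with entries of degree at most $D$, and put $\Psi(y)=I_yv(y)$. We have shown that

$$E\|1_ZMv\|^2\le\|M_\pi\Psi\|^2+o(1)E\|v\|^2 .$$

The function $\langle f_j,\Psi(y)\rangle$ of $\omega$ differs from $f_j(\omega^y)\cdot v(y)$ only in components that meet the ball of radius $\rho$ about $y$. Each component meets at most $\sqrt n$ such balls. By the Cauchy–Schwarz inequality, the averages of these two functions over $y$ differ in mean square by $O(n^{-1/2})E\|v\|^2$. So (19) gives

$$E\|1_ZMv\|^2\le51\theta^2E\|v\|^2+C\sum_jE\langle1_Zf_j,v\rangle^2.\tag{20}$$

Finally, let $\Lambda$ be the random symmetric matrix with quadratic form

$$\|1_ZM1_Zv\|^2-C\sum_j\langle1_Zf_j,v\rangle^2+C_1\|v\|^2,$$

where the constant $C_1$ makes it positive semidefinite for all $\omega$. By (20), its compression to vectors of degree at most $D$ has norm at most $C_1+51\theta^2$.

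The entries of $\Lambda$ have bounded degree. For $m=\lfloor(\ln n)^{5/4}\rfloor$, applying $\Lambda$ up to $m$ times to a coordinate vector therefore never exceeds degree $D$. Thus

$$E\operatorname{tr}\Lambda^m\le Cn(C_1+51\theta^2)^m .$$

Markov's inequality gives $\|\Lambda\|\le C_1+64\theta^2$ with high probability, which is (11). ∎
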